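# A short proof of the group testing lower bound for non-identical priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily testing of a population leads to a group testing problem in which $N$ individuals are infected independently, with probabilities $p_i\le 1/2$ that need not be equal. Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi showed that identifying all infections with vanishing error probability takes $\Omega(\min\{N,Np_{\min}\log N\})$ non-adaptive tests. Their proof is a reduction to the lower bound for identical priors, which is itself a substantial theorem. We give a direct and elementary proof that assumes no result from group testing. Its main step lets each test share one unit of load equally among its members, and then selects a least loaded individual. The proof yields explicit constants and a strong converse. It applies whenever $Np_{\min}$ is bounded away from zero, a condition that the original statement omits but cannot do without. We also give short proofs of the other two theorems of that work.

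**Index Terms:** group testing, non-identical priors, lower bounds, dynamic testing.

## I. Introduction

Containing an epidemic by testing and isolation requires finding the new infections every day. Pooling samples lowers the cost, and it is important to know by how much. The authors of [1] study this question in a discrete-time SIR model with communities. Once earlier infections are known, each day in their model becomes a static group testing problem with independent, non-identical priors.

Their claims of order-optimality rest on the lower bound
$$T=\Omega(\min\{N,\ Np_{\min}\log N\})$$
on the number of tests [1, Theorem 2]. Its proof has two layers. The first analyzes the error events of the optimal decoder to show that lowering a prior never increases the error probability [1, Lemma 3 and Theorem 1]. The second invokes the converse of Bay, Price and Scarlett [2] for identical priors.

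Most of the difficulty lies in the second layer. For instance, when all priors equal $1/\log N$, the claimed bound is $\Omega(N)$, while the entropy of the infections is only $o(N)$.

In this paper we replace both layers by one short argument. When $p_{\min}$ is small, it is enough to count test outcomes. Otherwise, we look for an infected individual all of whose tests contain another infected individual, since the optimal decoder then fails. To find one, we define the *load* of an individual as the sum of the reciprocal sizes of its tests. The loads add up to at most $T$, so with few tests someone has a small load. This one fact has three consequences:

- The individual is never tested alone.
- It shares tests with few others, once very large tests are set aside.
- With fair probability, each of its tests contains another infected individual.

Earlier proofs secure these properties by three separate arguments. Here we simply delete the individual together with its neighbors and repeat, which gives many independent chances for the decoder to fail.

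Section II compares this argument with earlier ones, and Section III sets up the problem. The proofs are in Section IV, and Section V concludes.

## II. Related Work

The closest works are the converses for identical priors. Mézard, Tarzia and Toninelli [5] applied correlation inequalities to individuals whose status is hidden by others. Aldridge [4] combined such an inequality with averaging over the population, to find one such *disguised* individual when the prior is constant. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3] discarded very large tests and greedily extracted many individuals that are disguised independently. Bay, Price and Scarlett [2] extended that method to all sparsity regimes, and Flodin and Mazumdar [6] studied it for priors of order $1/\log N$.

We owe the strategy of our dense case to these works: positive correlation, averaging, discarding large tests, and greedy extraction. Our contribution is to select by load, which removes most of the steps needed to carry the strategy out. The proof in [2, Section 3.1], the simplest we know that covers all densities, has seven lemmas, two subroutines and an outer procedure, and it refers to [3] for sparse priors. We need none of the following parts of it:

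- the removal of individuals that are in many tests, and the genie argument that justifies it;
- the repeated removal of tests with a single member;
- the pruning of the test graph to distance four, and the comparison of pruned and original designs;
- the stopping rule that tracks the ratio of remaining tests to remaining individuals;
- the asymptotic optimization over test sizes, and the final concentration bound.

We also need no reduction to identical priors. On the other hand, [2] and [3] determine sharp constants for identical priors. Those constants are not part of the theorem of [1], and we do not recover them.

Our remaining ingredients are known. That a hidden infected individual defeats a decoder preferring small sets appears, for example, in [7]. Counting bounds for non-identical priors are studied in [8], and ours is the usual Hölder-type strong converse, in the spirit of Arimoto [9]. Reciprocal weights on tests have also been used for a different purpose, as scores in a decoding algorithm [10].

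## III. Preliminaries and problem formulation

### A. Static group testing with non-identical priors

Each individual $i\in[N]$ belongs to the infected set $\mathcal D$ independently with probability $p_i$. We use the following notation.

- $\mathbf p=(p_1,\dots,p_N)$ is the prior vector. We write $p=p_{\min}=\min_i p_i$ and $k=Np$.
- $P(S)=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)$ is the probability that $\mathcal D=S$.
- A non-adaptive design $G$ consists of $T$ tests $A_1,\dots,A_T\subseteq[N]$.
- $G(S)=\{\tau:A_\tau\cap S\ne\emptyset\}$ is the set of positive tests when $\mathcal D=S$.

A decoder sees $G(\mathcal D)$ and succeeds if it outputs $\mathcal D$. It outputs one set for each outcome, so the best possible success probability is
$$s=s(G,\mathbf p)=\sum_{y\subseteq[T]}\max\{P(S):G(S)=y\}.\tag{1}$$
Throughout, an empty maximum is $0$. Our lower bounds hold uniformly over designs and decoders. They therefore extend to randomized strategies, by conditioning on the random choices.

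### B. Two elementary inequalities

For any sets $S_1,\dots,S_m\subseteq[N]$,
$$\mathbb P(\mathcal D\text{ meets every }S_a)\ \ge\ \prod_{a=1}^m\mathbb P(\mathcal D\text{ meets }S_a).\tag{2}$$
This is a special case of Harris's inequality [11], and the Appendix gives its three-line proof. Also,
$$1-e^{-x}\ \ge\ e^{-1/x}\qquad\text{for }x>0,\tag{3}$$
because $e^{-x}+e^{-1/x}\le\frac1{1+x}+\frac1{1+1/x}=1$.

## IV. Main results

The section has three parts.

- Section IV-A proves the lower bound [1, Theorem 2]. It uses only Section III.
- Section IV-B gives a short proof of monotonicity in the priors [1, Theorem 1], which is now needed only for upper bounds.
- Section IV-C verifies the conditions on the dynamic model [1, Theorem 3].

### A. The lower bound for static group testing

In this subsection all priors satisfy $0<p\le p_i\le 1/2$. The first lemma uses only the fact that there are $2^T$ possible outcomes.

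**Lemma 1 (Counting).** *If $0<\beta\le1$ and $p^\beta\le1/2$, then $s^2\le 2^{\beta T}e^{-k/2}$.*

*Proof.* The sum (1) has $2^T$ terms, and its nonzero terms are probabilities of distinct sets. By Hölder's inequality,
$$s^2\le s^{1+\beta}\le2^{\beta T}\sum_{S\subseteq[N]}P(S)^{1+\beta}=2^{\beta T}\prod_{i=1}^N\Big(p_i^{1+\beta}+(1-p_i)^{1+\beta}\Big).$$
The function $x^{1+\beta}+(1-x)^{1+\beta}$ decreases on $[0,1/2]$. Hence each factor is at most $p^{1+\beta}+1-p\le1-p/2\le e^{-p/2}$. ∎

The second lemma is the main step. Fix $L\ge1$, and call a test *small* if $|A_\tau|\le L$ and *large* otherwise. For $i\in B\subseteq[N]$, define the event
$$E(i,B)=\{i\text{ is infected, and every small test containing }i\text{ contains another infected member of }B\}.$$
This event depends only on the infection statuses inside $B$.

**Lemma 2 (Least loaded individual).** *Let $V\subseteq[N]$ with $|V|>T$. There are a set $B\subseteq V$ and an individual $i\in B$ such that*
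$$|B|\le L^2\qquad\text{and}\qquad\mathbb P(E(i,B))\ge p\exp\Big(-\frac{2T}{p|V|}\Big).$$

*Proof.* Only small tests are considered in this proof. Let $n_\tau=|A_\tau\cap V|$, and define the load of $i\in V$ by
$$w(i)=\sum_{\tau:\,i\in A_\tau}\frac1{n_\tau}.$$
Each test contributes at most $1$ to the total load, so some $i\in V$ has $w(i)\le T/|V|<1$. Let $B$ consist of $i$ and all members of $V$ that share a test with $i$.

Every term of $w(i)$ is at least $1/L$. So $i$ is in fewer than $L$ tests, and $|B|\le1+L(L-1)\le L^2$.

Every term of $w(i)$ is also less than $1$. So for each test $\tau$ containing $i$ we have $n_\tau\ge2$, and the set $(A_\tau\cap V)\setminus\{i\}$ has at least $n_\tau/2$ members. The event $E(i,B)$ says that $\mathcal D$ meets $\{i\}$ and each of these sets. By (2) and then (3),
$$\mathbb P(E(i,B))\ \ge\ p\prod_{\tau:\,i\in A_\tau}\big(1-e^{-pn_\tau/2}\big)\ \ge\ p\prod_{\tau:\,i\in A_\tau}e^{-2/(pn_\tau)}\ =\ p\,e^{-2w(i)/p}.$$
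The claim follows from $w(i)\le T/|V|$. ∎

We can now prove the lower bound, in a quantitative form.

**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$. Suppose that $p_i\le1/2$ for all $i$, and let $k=Np_{\min}$. Every non-adaptive design with*
$$T<\min\Big\{\frac N2,\ \frac{k\ln N}{16}\Big\}$$
*tests has success probability $s\le\exp\big(-\tfrac18\min\{k,N^{1/8}\}\big)$.*

*Proof.* The hypothesis on $T$ implies $p>0$.

*Sparse case: $p\le N^{-1/8}$.* Let $\beta=8/\log_2N$, which is at most $1$ for $N\ge256$. Then $p^\beta\le1/2$ and $2^{\beta T}\le e^{k(\ln2)^2/2}\le e^{k/4}$. Lemma 1 gives $s\le e^{-k/8}$.

*Dense case: $p>N^{-1/8}$.* Consider an optimal decoder that outputs a most likely set consistent with the outcome, breaking ties in favor of smaller sets. Call $i\in\mathcal D$ *masked* if each of its tests contains another infected individual. If $i$ is masked, then $\mathcal D\setminus\{i\}$ has the same outcome as $\mathcal D$, and it is at least as likely because $p_i\le1/2$. So the decoder fails whenever someone is masked.

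Set $L=N^{1/4}$ and start with $V=[N]$. As long as $|V|\ge N/2$, apply Lemma 2 and delete the resulting set $B$ from $V$. The tests themselves are never changed. This produces at least $N/(2L^2)=N^{1/2}/2$ events $E(i,B)$, which are independent because the sets $B$ are disjoint. Each has probability at least
$$p\,e^{-4T/k}\ \ge\ N^{-1/8}N^{-1/4}=N^{-3/8}.$$
Hence the probability that none of them occurs is at most $\exp(-N^{1/8}/2)$.

A given large test contains exactly one infected individual with probability at most $N(1-p)^L\le N\exp(-N^{1/8})$. Indeed, there are at most $N$ ways for this to happen, and none is more likely than the test containing no infection.

If some $E(i,B)$ occurs and no large test contains exactly one infected individual, then $i$ is masked. Therefore
$$s\ \le\ \exp(-N^{1/8}/2)+N^2\exp(-N^{1/8})\ \le\ \exp(-N^{1/8}/8)$$
once $N$ exceeds an absolute constant. ∎

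**Corollary 1 ([1, Theorem 2]).** *Suppose that $p_i\le1/2$ for all $i$, and that $Np_{\min}$ is bounded away from zero. Every non-adaptive strategy whose error probability tends to $0$ as $N\to\infty$ uses*
$$T=\Omega(\min\{N,\ Np_{\min}\log N\})$$
*tests. With no assumption on $Np_{\min}$, the same bound holds for every strategy whose error probability is $o(\min\{1,Np_{\min}\})$.*

*Proof.* If $N\ge N_0$ and $T$ is below the threshold of Theorem 1, the error probability is at least $1-e^{-\min\{1,k\}/8}\ge\min\{1,k\}/9$. Under either hypothesis, this can happen for only finitely many $N$. ∎

**Remark 1.** The statement in [1] has no condition on $Np_{\min}$, but one is necessary. If every $p_i$ equals $1/(N\sqrt{\ln N})$, then declaring everyone healthy uses no tests and errs with probability at most $1/\sqrt{\ln N}$, although $Np_{\min}\ln N\to\infty$. The same strategy refutes the unconditional statement for identical positive priors along any sequence with $Np_{\min}\to0$. Thus Corollary 1 covers every scaling of $p_{\min}>0$ for which the statement is true. A similar restriction is noted in [2].

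**Remark 2.** If $Np_{\min}\to\infty$, Theorem 1 says more than Corollary 1: below the threshold, the error probability tends to one.

### B. Monotonicity and order-optimality of existing designs

The next theorem says that lowering one prior cannot hurt a design. We read it off formula (1), without analyzing the error events of a decoder.

**Theorem 2 ([1, Theorem 1]).** *Fix a design $G$, an individual $j$, and arbitrary priors $p_i$ for $i\ne j$. Then $s(G,\mathbf p)$ is a non-increasing function of $x=p_j$ on $[0,1/2]$.*

*Proof.* Let $g=G(\{j\})$. For $z,y\subseteq[T]$, define
$$a_z=\max\big\{\mathbb P(\mathcal D\setminus\{j\}=W):\ W\subseteq[N]\setminus\{j\},\ G(W)=z\big\},$$
$$b_y=\max\{a_z:\ z\not\supseteq g,\ z\cup g=y\}.$$
These numbers do not depend on $x$. Since each $z$ determines $y=z\cup g$,
$$\sum_{y\supseteq g}b_y\le\sum_{z\not\supseteq g}a_z.\tag{4}$$
In (1) we may ignore the sets $W\cup\{j\}$ with $G(W)\supseteq g$, because $W$ has the same outcome and is at least as likely. Hence
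$$s=(1-x)\sum_{z\not\supseteq g}a_z+\sum_{y\supseteq g}\max\{(1-x)a_y,\ xb_y\}.$$
Increasing $x$ by $\delta$ lowers the first part by $\delta\sum_{z\not\supseteq g}a_z$, and raises the second by at most $\delta\sum_{y\supseteq g}b_y$. By (4), $s$ does not increase. ∎

Let $p_{\max}=\max_ip_i$. Following [1], call the priors *$\eta$-bounded* if $p_{\max}\le\eta\,p_{\min}$.

The next corollary, and nothing else in this paper, uses a known upper bound [2, Theorem 2.1]: for identical priors $p'\le1/2$ with $Np'\to\infty$, there are designs with $O(\min\{N,Np'\log N\})$ tests and vanishing error probability.

**Corollary 2.** *Suppose that the priors are $\eta$-bounded for a constant $\eta$, that $p_{\max}\le1/2$, and that $Np_{\min}\to\infty$. Then $\Theta(\min\{N,Np_{\max}\log N\})$ non-adaptive tests are necessary and sufficient for vanishing error probability.*

*Proof.* Necessity follows from Corollary 1. For sufficiency, take a design for the identical priors $p'=p_{\max}$, and lower the priors one at a time using Theorem 2. ∎

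### C. Dynamic testing

In the model of [1], the population is divided into communities of size $C$. On day $0$, all priors equal $p_{\mathrm{init}}$. On later days, an infectious individual infects each susceptible member of its own community with probability $q_1$, and each other susceptible individual with probability $q_2\le q_1$, all independently.

Suppose that $I\le N$ non-isolated individuals are infectious, and that $I_j\le C$ of them are in community $j$. The susceptible members of that community then have prior
$$\pi_j=1-(1-q_1)^{I_j}(1-q_2)^{I-I_j}.$$

**Theorem 3 ([1, Theorem 3]).** *The following hold on every day.*

*(i) If $p_{\mathrm{init}}\le1/2$ and both $Cq_1$ and $Nq_2$ are at most $1-1/\sqrt2$, then all priors are at most $1/2$.*

*(ii) If $q_1\le\eta q_2$, then the priors of the susceptible individuals are $\eta$-bounded.*

*Proof.* Both claims are immediate on day $0$. For (i) we argue as in [1]: Bernoulli's inequality gives $1-\pi_j\ge(1-Cq_1)(1-Nq_2)\ge1/2$. For (ii), any two communities $j$ and $j'$ satisfy
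$$\pi_j\le1-(1-q_1)^I=q_1\sum_{m=0}^{I-1}(1-q_1)^m\le\eta q_2\sum_{m=0}^{I-1}(1-q_2)^m=\eta\big(1-(1-q_2)^I\big)\le\eta\,\pi_{j'}.\qquad∎$$

## V. Conclusions and open questions

The lower bound of [1] follows from a count of test outcomes and the repeated choice of a least loaded individual. The argument handles unequal priors directly. With equal priors, it also gives a short proof of the order of growth established in [2].

We have not optimized the constants or the exponent $N^{1/8}$. It would also be interesting to know whether a load weighted by the priors gives tight bounds when $p_{\max}/p_{\min}$ is unbounded, since a bound in terms of $p_{\min}$ alone can then be far from the truth.

## Appendix: Proof of inequality (2)

Let $F$ be the event that $\mathcal D$ meets each of $S_1,\dots,S_{m-1}$, and let $F'\subseteq F$ be the event that $\mathcal D\setminus S_m$ does. The event $Z=\{\mathcal D\cap S_m=\emptyset\}$ is independent of $F'$, so
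$$\mathbb P(F\cap Z)=\mathbb P(F'\cap Z)=\mathbb P(F')\,\mathbb P(Z)\le\mathbb P(F)\,\mathbb P(Z).$$
Thus $\mathbb P(F\cap Z^c)\ge\mathbb P(F)\,\mathbb P(Z^c)$, and (2) follows by induction on $m$. ∎
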